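# Greedy Probing beyond Commitment for Matroid Selection with Optional Inspection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Pandora's box problem with optional inspection under a matroid constraint. A decision maker must buy a basis, and may either pay to learn an item's price or buy the item unseen. To our knowledge, the best known approximation ratio for minimizing expected cost is the 4/3 of Scully and Doval. No policy that fixes its inspection rules in advance can improve on it. We give a randomized polynomial-time policy with ratio $4/3-10^{-6}$ for every matroid. It first probes greedily on a submodular surrogate that counts only probed items, an idea we take from the work of Xu et al. on user-centric selection. We also prove that the problem is APX-hard for spanning trees, for both cost minimization and reward maximization. Hence the approximation schemes known for selecting one item do not extend to matroids unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

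## 1 Introduction

Pandora's box problem [18] is the standard model of search with costly information. Each item has a random price, which can be learned for a fee. If every item must be inspected before it is bought, an index policy is optimal, even when the task is to buy a basis of a matroid [13, 17].

Inspection is often optional [8, 12]. Consider a utility that must build a spanning network. It can survey a route first, or build without a survey and accept the expected price. A survey helps only if bad news can be acted upon, which requires a usable detour. The utility may therefore want to examine a detour that it will almost never build, just to decide which other routes to survey.

Known algorithms for general matroids avoid this interaction by *committing*. They declare in advance which items will be bought only after inspection and which will never be inspected. For cost minimization, Scully and Doval [16] commit at random and obtain ratio 4/3. Two items suffice to show that commitment can do no better (Section 6). This leaves two questions. Can any efficient policy beat 4/3? If so, can the ratio be brought arbitrarily close to 1?

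In this work, we answer the first question positively and the second negatively. Our starting point is the analysis of Xu et al. [19] for assigning plays to partially probed arms. They bound the value of a probing set by a probed part plus an unprobed part. They then show that the probed part is submodular, optimize it greedily, and compare the result with a baseline that does not probe.

We apply this plan to the *savings* from replacing items of a tentative basis. Two new difficulties arise. The benchmark is fully adaptive, and we cannot afford to lose a constant factor in the decomposition. We handle the first by resampling what the optimal policy has seen. For the second, we show that the main losses are large only when the baseline already beats 4/3.

**Contributions.**

- We give a polynomial-time policy with expected cost at most $(4/3-10^{-6})\,\mathrm{OPT}$ for every matroid (Theorem 1). The improvement is numerically small, but it is beyond the reach of every committing policy.
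- We prove APX-hardness on graphic matroids, for both the cost and the reward objective (Theorem 2).

## 2 Related Work

Optional inspection was studied by Guha, Munagala and Sarkar [12] and by Doval [8]. For selecting one item to maximize reward, the problem is NP-hard [10] and has a polynomial-time approximation scheme (PTAS) [2, 10]. A recent preprint gives a PTAS for a multi-selection version [20]. For general matroids, committing policies obtain a $1-1/e$ fraction of the optimal reward [3], and such a policy can be found efficiently [6], improving on [7]. We know of no earlier result excluding a PTAS for matroids.

Less is known for cost minimization. The 4/3 bound of [16] is the one recorded in [7], and the authors of [6] note that their framework gives no meaningful guarantee for minimization. Lemmas 1 and 2 below are versions of results in [3, 13, 16], which we reprove with the constants we need.

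Besides [19], we use several standard ideas from submodular optimization. These are adaptive greedy selection [11], concavity of the multilinear extension in nonnegative directions [5], and comparison of an adaptive policy with an independent sample [1]. The graph in our reduction is the tree augmentation gadget of Frederickson and JáJá [9], whose gap version appears in [14]. Our contribution there is to encode covering by optional inspection.

## 3 Matroid Selection with Optional Inspection

### 3.1 Box, Price, and Matroid Model

There are $n$ boxes and a matroid $\mathcal M$ on $[n]$, given by an independence oracle. Box $i$ has an inspection cost $c_i\ge0$ and a price $X_i\ge0$ with mean $\mu_i$. Prices are independent, with explicitly given finite rational distributions.

We write $w(A)=\sum_{i\in A}w_i$. The vector $w\mathbf 1_A$ agrees with $w$ on $A$ and is zero elsewhere.

For nonnegative weights $w$, let $f(w)$ be the minimum weight of a basis. The greedy algorithm gives
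$$f(w)=\int_0^\infty\big(\operatorname{rank}[n]-\operatorname{rank}\{j:w_j\le t\}\big)\,dt.$$
Consequently,
$$f(w)=f(0,w_{-i})+\min\{w_i,Y_i\},\qquad Y_i=\inf\big\{t\ge0:\ i\in\operatorname{span}\{j\ne i:w_j\le t\}\big\}.\tag{1}$$
The *threshold* $Y_i\in[0,\infty]$ does not depend on $w_i$ and is nondecreasing in the other weights.

Write $Z\preceq Z'$ if $\mathbb E\min\{Z,v\}\le\mathbb E\min\{Z',v\}$ for all $v\in[0,\infty]$. By (1), replacing one independent coordinate $Z_i$ by some $Z_i'\succeq Z_i$ cannot decrease $\mathbb Ef(Z)$.

### 3.2 Probing Model

A policy adaptively opens boxes, paying $c_i$ to see $X_i$. It then selects a basis $A$, which may include closed boxes, and pays $X(A)$. Let $\operatorname{spend}_i$ be its expected total payment for box $i$.

We may assume $c_i\le\mathbb E(\mu_i-X_i)^+$. Otherwise every policy has $\operatorname{spend}_i\ge\mu_i\Pr[i\in A]$, and it loses nothing by drawing a private sample instead of opening the box. We replace such a box by one with fixed price $\mu_i$ and no inspection cost.

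Let $\sigma_i$ be the largest solution of $\mathbb E(\sigma_i-X_i)^+=c_i$, and let $b_i$ be the smallest solution of $\mathbb E(X_i-b_i)^+=c_i$. Define
$$\kappa_i=\max\{X_i,\sigma_i\},\qquad W_i=\min\{\kappa_i,b_i\},\qquad \theta_i=c_i/\mu_i,\qquad \rho_i=\Pr[X_i\le\sigma_i],$$
with $\theta_i=0$ if $\mu_i=0$. Then
$$\sigma_i\le\mu_i\le b_i,\qquad \mathbb E\kappa_i=\mu_i+c_i,\qquad \mathbb EW_i=\mu_i,\qquad c_i\le\rho_i\sigma_i.$$

A *sweep* builds a basis from keys assigned to the boxes. It repeatedly considers the remaining box of smallest key, breaking ties by index.

- If the box is spanned by the boxes already added, it is discarded.
- Otherwise, if it is marked for inspection and still closed, it is opened and its key is updated. Keys never decrease.
- Otherwise it is added.

The result is the greedy basis for the fully updated keys.

A committing policy marks each box *inspect* or *closed*. The *index policy* [17, 18] is the sweep in which a box marked closed has key $\mu_i$, and a box marked inspect has key $\sigma_i$, updated to $\kappa_i$. A box whose price is already known has that price as its key.

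An opened box with $X_i\le\sigma_i$ is added at once. Since $c_i=\mathbb E(\kappa_i-X_i)$, the index policy has expected cost $\mathbb Ef(Z)$, where $Z_i$ is $\mu_i$, $\kappa_i$ or the known price, respectively.

### 3.3 Objective and Benchmark

Let $\mathrm{OPT}$ be the minimum expected cost over all adaptive policies. Fix a deterministic optimal policy $\pi^*$. It opens a set $T^*$ and selects a basis $A^*$. In the analysis, $\pi^*$ runs separately from our policy on the same prices.

## 4 The Approximation Guarantee

### 4.1 Parameters

Call box $i$ *critical* if $0.45\le\theta_i\le0.55$ and $\rho_i\ge0.98$, and *ordinary* otherwise. Let $R$ and $N$ be the sets of critical and ordinary boxes. Put $a=1/25$ and $s=11/15$.

- For $i\in R$, set $\alpha_i=4/3$, $\;q_i=(1-\theta_i)/0.55\in[9/11,1]$, and $p_i=sq_i=\frac43(1-\theta_i)$.
- For $i\in N$, set $\alpha_i=1.329$ and $p_i=\min\{1,0.329/\theta_i\}$, with $p_i=1$ if $\theta_i=0$.

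To *hedge* box $i$ is to mark it inspect with probability $p_i$ and closed otherwise, independently of everything else. Our baseline hedges every box and runs the index policy, as in [16]. Denote its expected cost by $C_{\rm hedge}$.

### 4.2 Greedy Probing

The second policy has three phases. Denote its expected cost by $C_{\rm probe}$.

**Screening phase.** Run a sweep with initial keys $\sigma_i$. Only ordinary boxes are marked for inspection, and their keys are updated to $W_i$. Let $T_0$ be the set of opened boxes.

Write the resulting basis as $B\cup J$, with $B\subseteq R$ and $J\subseteq N$. We will buy $J$. The boxes of $B$ are tentative and still closed. Put $M=\mu(B)$, and call $U=[n]\setminus(B\cup J)$ the set of *spare* boxes.

Let $f_J$ be the minimum basis weight in the contraction $\mathcal M/J$. For $x\in\mathbb R_+^B$ and $z\in[0,\infty]^U$, define the *savings*
$$S(x,z)=x(B)-f_J(x,z).$$
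Let $Y_i(x,z)$ be the threshold of $i$ in $\mathcal M/J$. We value the spare boxes at the random vector $y=(\frac43W_e)_{e\in U}$.

For $t\in[0,1]$, let $\xi^t\in\mathbb R_+^B$ have independent coordinates, where $\xi_i^t$ is a fresh copy of $X_i$ with probability $tq_i$ and is zero otherwise. With $\varphi_i(v)=\mathbb E(X_i-v)^+$, define for each fixed $z$
$$F(t,z)=\mathbb E\,S(\xi^t,z),\qquad d_i(t,z)=\mathbb E\,\varphi_i\big(Y_i(\xi^t,z)\big),$$
$$u_i(z)=\frac1a\int_0^a d_i(t,z)\,dt,\qquad v_i(z)=\int_0^1d_i(t,z)\,dt,\qquad \Phi(z)=\sum_{i\in B}q_iu_i(z).$$

**Probing phase.** For $T\subseteq U$, let $y^T$ equal $y$ on $T$ and $\infty$ elsewhere. Following [19], our surrogate allows only probed boxes to be used:
$$f_{\rm prob}(T)=\Phi(y^T),\qquad \Delta(e\mid T)=\mathbb E_{X_e}\big[f_{\rm prob}(T+e)\big]-f_{\rm prob}(T).$$
Starting from $T=T_0\setminus J$, we open ordinary spare boxes as long as some marginal value exceeds 72 times the inspection cost.

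**Selection phase.** Let $\mathcal H$ be the history at the end of probing. Put $\bar v_i=\mathbb E[v_i(y)\mid\mathcal H]$ and
$$G=\sum_{i\in B}q_i(\bar v_i-c_i)^+.$$
We now commit, using $\bar v_i$ as the benefit of inspecting $i$.

> **Algorithm 1: Greedy Probing with Hedging**
>
> 1. With probability $1-1/25000$, run the baseline and stop.
> 2. Run the screening sweep to obtain $B,J,T_0$. Set $T\leftarrow T_0\setminus J$.
> 3. Estimate $\Delta(e\mid T)$ for every ordinary $e\in U\setminus T$.
> 4. If some estimate exceeds $72c_e$, open one such $e$, add it to $T$, and return to line 3.
> 5. Estimate $\bar v_i$ for each $i\in B$. Let $B^+$ contain the boxes whose estimate exceeds $c_i$.
> 6. Independently mark each $i\in B^+$ inspect with probability $q_i$. Mark the rest of $B$ closed. Hedge the boxes of $U\setminus T$.
> 7. Run the index policy in $\mathcal M/J$, and select its output together with $J$.

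Let $\mathrm{err}$ be the sum of the absolute errors of all estimates. Section 4.3 ensures that $\mathbb E\,\mathrm{err}\le\mathbb EM/5000$.

The analysis rests on the following lemmas, which are proved in the appendix.

**Lemma 1.** For every policy with output $A$,
$$\operatorname{spend}_i\ \ge\ \mathbb E\big[(\kappa_i\mathbf 1\{i\text{ opened}\}+\mu_i\mathbf 1\{i\text{ not opened}\})\mathbf 1\{i\in A\}\big]\ \ge\ \mathbb E[W_i\mathbf 1\{i\in A\}].$$
This also holds conditionally on $X_{-i}$. In particular, $\mathrm{OPT}\ge\mathbb Ef(W)$.

**Lemma 2.** If $Z_i$ equals $\kappa_i$ with probability $p_i$ and $\mu_i$ otherwise, then $Z_i\preceq\alpha_iW_i$.

**Lemma 3.** The set $J$ lies in the greedy basis for $W$, and $\mathbb Ec(T_0)\le\mathbb EW(J)$. Moreover, $Y_i(x,y)\ge\frac43\sigma_i$ for all $i\in B$ and all $x$.

**Lemma 4.** The savings have the following properties.

- (a) $S(0,z)=0$. The function $S$ is nonincreasing in $z$. In $x$ it is nondecreasing, convex and 1-Lipschitz for the $\ell_1$ norm.
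- (b) $S(x,z)\le S(x',z)+\sum_{i\in B}(x_i-Y_i(x',z))^+$ for all $x,x'$.
- (c) $d_i(t,z)$ lies in $[0,\mu_i]$ and is nonincreasing in $t$ and $z$. Also $\partial_tF=\sum_iq_id_i$. Hence $F$ is concave in $t$, $F(t,z)\le tM$, and $\Phi(z)=F(a,z)/a\in[0,M]$.
- (d) For fixed $e$ and $v$, the increase in $\Phi$ from lowering $z_e$ to $\min\{z_e,v\}$ is nondecreasing in $z$. In particular, $f_{\rm prob}$ is monotone and submodular for every realization of $y$.

The next lemma describes the instances on which the baseline is nearly tight. Put
$$\Lambda=\tfrac43\mathrm{OPT}-C_{\rm hedge},\qquad \Gamma=\mathbb E\big[F(s,y)-sF(1,y)\big].$$

**Lemma 5.** We have $\Lambda\ge0$ and
$$\mathbb EW(J)\le231\Lambda,\qquad \mathbb Ec(T^*\cap N)\le231\Lambda,\qquad \Gamma\le\Lambda.$$

**Lemma 6.** $C_{\rm probe}\le3\,\mathbb EW(J)+\mathbb E[1.028M-G]$.

**Lemma 7.** $\mathbb E[1.055M-G]\le\frac43\mathrm{OPT}+88\,\mathbb Ec(T^*\cap N)+90\,\Gamma$.

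Lemma 7 is the main step. Its proof contains the decomposition into probed and unprobed parts.

**Theorem 1.** For every matroid, Algorithm 1 runs in polynomial time and has expected cost at most $(4/3-10^{-6})\,\mathrm{OPT}$.

*Proof.* Lemmas 5 and 6 and $G\ge0$ give $\mathrm{OPT}\le C_{\rm probe}\le693\Lambda+1.028\,\mathbb EM$. Therefore
$$0.027\,\mathbb EM\ge0.026\,\mathrm{OPT}-19\Lambda.\tag{2}$$
We then have
$$\begin{aligned}
C_{\rm probe}&\le3\,\mathbb EW(J)+\mathbb E[1.055M-G]-0.027\,\mathbb EM\\
&\le\tfrac43\mathrm{OPT}-0.027\,\mathbb EM+3\,\mathbb EW(J)+88\,\mathbb Ec(T^*\cap N)+90\Gamma\\
&\le\tfrac43\mathrm{OPT}-0.027\,\mathbb EM+21111\Lambda\\
&\le(\tfrac43-0.026)\,\mathrm{OPT}+21130\Lambda.
\end{aligned}$$
The four steps use Lemma 6, Lemma 7, Lemma 5 and (2), in that order.

The baseline costs $\frac43\mathrm{OPT}-\Lambda$. Hence Algorithm 1 costs at most
$$\tfrac43\mathrm{OPT}-\frac{0.026\,\mathrm{OPT}+(24999-21130)\Lambda}{25000}\le\big(\tfrac43-10^{-6}\big)\mathrm{OPT}.$$
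The running time is bounded below. ∎

### 4.3 Time Complexity Analysis

The algorithm makes at most $3n^2$ estimates. Each estimated quantity is the mean of a random variable in $[0,M]$. To sample this variable, draw a uniform $t$, the vector $\xi^t$ and the required unknown spare prices. Then compute the thresholds and evaluate the functions $\varphi_i$ exactly. Exact evaluation keeps the samples bounded even when prices have heavy tails.

An average of $10^8n^4$ samples has expected absolute error at most $M/(2\cdot10^4n^2)$. Thus $\mathbb E\,\mathrm{err}\le\mathbb EM/5000$. One sample takes $O(n^2)$ oracle calls, so the algorithm uses $O(n^8)$ calls and polynomially many arithmetic operations.

## 5 The Lower Bound

A single spare box can make the inspection of several tentative boxes worthwhile. We use this to encode a covering problem.

### 5.1 Construction

We use the following theorem of Petrank [15]. There are constants $D\ge1$ and $\gamma>0$ for which the problem below is NP-hard. The input consists of disjoint $m$-element sets $V_1,V_2,V_3$ and triples $\mathcal T\subseteq V_1\times V_2\times V_3$, with each element in at least one and at most $D$ triples. The task is to distinguish two cases:

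- YES: there are $m$ disjoint triples.
- NO: every family of disjoint triples has size at most $(1-\gamma)m$.

Build a tree whose root is adjacent to all $3m$ elements. For each triple $t=(t_1,t_2,t_3)$, attach two leaves $t',t''$ to $t_1$. Add three non-tree edges, called *links*: $t't''$, $t't_2$ and $t''t_3$.

A link *covers* the edges on its tree path. Each link covers at most three tree edges, and each tree edge is covered by between one and $2D$ links. There are $L=3m+2|\mathcal T|\le(3+2D)m$ tree edges. Let $\tau$ be the minimum number of links covering all of them.

Fix a rational $\varepsilon$ with $0<\varepsilon\le\gamma/(12(3+2D))$. Put $\nu=\varepsilon^{2D+1}$ and $g=(1-\nu)\varepsilon^{2D}$. The matroid is the graphic matroid of this graph, with the following boxes.

| Box | Price | Inspection cost |
|---|---|---|
| Tree edge | $1/\nu$ with probability $\nu$, otherwise $0$ | $1-\nu-g$ |
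| Link | $1/(\varepsilon\nu)$ with probability $\varepsilon$, otherwise $1$ | $g$ |

### 5.2 Theoretical Analysis

**Lemma 8.** In the YES case, $\tau\le|\mathcal T|+m$. In the NO case, $\tau\ge|\mathcal T|+m+\gamma m/2$.

**Lemma 9.** $L-g(L-\tau)\le\mathrm{OPT}\le L-g(L-\tau)+3\varepsilon gL$.

In the *reward version*, boxes hold nonnegative rewards. A policy selects an independent set and maximizes expected reward minus inspection cost.

**Theorem 2.** There is a constant $\delta>0$ such that approximating the optimal value within a factor $1+\delta$ is NP-hard on graphic matroids, in both the cost and the reward version. Neither version admits a polynomial-time policy with this ratio unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

*Proof.* Put $K=L-g(L-|\mathcal T|-m)$. Since $3\varepsilon L\le\gamma m/4$, Lemmas 8 and 9 give
$$\mathrm{OPT}\le K+g\gamma m/4\quad\text{(YES)},\qquad \mathrm{OPT}\ge K+g\gamma m/2\quad\text{(NO)}.$$
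The gap is $\Omega(m)$, while $\mathrm{OPT}\le L=O(m)$. This proves hardness for costs.

For rewards, put $P=1/(\varepsilon\nu)$ and give box $i$ the reward $P-X_i\ge0$. Completing a forest to a spanning tree never hurts, so the optimal value is $PL-\mathrm{OPT}=O(m)$. The additive gap is unchanged.

Every run of a policy on these instances has total cost and total reward $O(m)$. Repeated simulation of an efficient $(1+\delta)$-approximate policy would therefore distinguish the two cases with high probability. ∎

## 6 An Exact Example

We compare the policies on an instance where one of two boxes must be selected. Box 1 has inspection cost $1/2$. Its price is $1/\varepsilon$ with probability $\varepsilon$ and $0$ otherwise. Box 2 is free to inspect, and its price is $1$ or $1/\varepsilon$ with equal probability.

Opening box 2 first never hurts. The table gives the limiting costs as $\varepsilon\to0$, with exact estimates.

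| Policy | $X_2=1$ | $X_2=1/\varepsilon$ | Expected cost |
|---|---|---|---|
| Box 1 marked closed | $1$ | $1$ | $1$ |
| Box 1 marked inspect | $1/2$ | $3/2$ | $1$ |
| Greedy probing (lines 2–7) | $6/11$ | $1$ | $17/22$ |
| Optimal | $1/2$ | $1$ | $3/4$ |

Thus no committing policy, even a randomized one, guarantees a ratio below 4/3. See also the discussion of tightness in [16].

## 7 Conclusion

For matroid selection with optional inspection, efficient policies can beat the commitment barrier of 4/3, but they cannot approach ratio 1 unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Both results come from the covering structure formed by spare boxes. We have not optimized the constants, and the exact approximation threshold remains open.

# Appendix: Supplementary Material

## Overview

- Section A proves the basic properties, Lemmas 1–4.
- Section B proves Lemmas 5–7, which compare the two policies with the optimum.
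- Section C proves Lemmas 8 and 9 for the lower bound.

We repeatedly use one fact. Once a policy's random bits are fixed, the events "$i$ is opened" and "$i$ is selected without being opened" are determined by $X_{-i}$.

## A Surrogate Prices and Savings

**Proof of Lemma 1.** Condition on $X_{-i}$ and the random bits. If $i$ is opened, then
$$c_i=\mathbb E(\kappa_i-X_i)\ge\mathbb E[(\kappa_i-X_i)\mathbf 1\{i\in A\}],$$
and $\kappa_i\ge W_i$.If $i$ is not opened, its selection does not depend on $X_i$, and $\mathbb EX_i=\mu_i=\mathbb EW_i$. This proves both inequalities. Summing over $i$ gives $\mathrm{OPT}\ge\mathbb EW(A^*)\ge\mathbb Ef(W)$. ∎

**Proof of Lemma 2.** Drop the subscript. We claim that it suffices to check
$$\mu+pc\le\alpha\mu\qquad\text{and}\qquad(1-p)\mu\le(\alpha-p)\sigma.\tag{3}$$
For $v>\alpha b$, the first condition gives $\mathbb E\min\{Z,v\}\le\alpha\mu=\mathbb E\min\{\alpha W,v\}$. For $v\le\alpha b$, the second condition and $\kappa\ge\sigma$ give
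$$p\min\{\kappa,v\}+(1-p)\min\{\mu,v\}\le\min\{p\kappa+(1-p)\mu,v\}\le\min\{\alpha\kappa,v\}=\min\{\alpha W,v\}.$$

For a critical box, the first condition of (3) is $\theta(1-\theta)\le1/4$. The second follows from $\sigma\ge\theta\mu$ and $4\theta-1\le4\theta^2$.

For an ordinary box, put $\beta=0.329$. The first condition holds because $p\theta\le\beta$. The second is trivial if $p=1$. Otherwise $\theta>\beta$ and $p=\beta/\theta$. Since $\sigma\ge\theta\mu/\rho$, it suffices that
$$Q(\theta,\rho):=(1+\beta)\theta^2-(\beta+\rho)\theta+\beta\rho\ge0.$$
This expression decreases in $\rho$.

- If $\theta\notin[0.45,0.55]$, then $Q\ge Q(\theta,1)\ge\beta-0.2475(1+\beta)>0$.
- Otherwise $\rho<0.98$, so $Q\ge Q(\theta,0.98)$. This quadratic is positive, because $(\beta+0.98)^2<1.7135<3.92\,\beta(1+\beta)$. ∎

**Proof of Lemma 3.** The basis $I=B\cup J$ is greedy for the weights $w^0$, which equal $\sigma$ on $R$ and $W$ on $N$. Passing from $w^0$ to $W$ raises only weights in $R$. This can only shrink the set of boxes preceding a given $e\in J$ in the greedy order, so $e$ stays in the greedy basis.

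An opened box with $X_e\le\sigma_e$ enters $J$ immediately. Hence
$$c_e\Pr[e\in T_0]\le\sigma_e\rho_e\Pr[e\in T_0]\le\mathbb E[W_e\mathbf 1\{e\in J\}].$$

Finally, consider a set that spans $i\in B$ in $\mathcal M/J$ without containing $i$. It contains a box $e$ outside the span of $B-i$. This box is spare, and $I-i+e$ is a basis. Optimality of $I$ gives $W_e\ge w_e^0\ge\sigma_i$. Thus $y_e\ge\frac43\sigma_i$, and (1) gives the threshold bound. ∎

**Proof of Lemma 4.** We have $S(x,z)=\max_A\,[x(B\setminus A)-z(A\cap U)]$, where $A$ ranges over the bases of $\mathcal M/J$. Since $B$ is such a basis, (a) follows. Equation (1) gives
$$S(x,z)=S((0,x_{-i}),z)+(x_i-Y_i(x,z))^+.\tag{4}$$

For (b), raise $x'$ to the coordinatewise maximum $x\vee x'$, one coordinate at a time. Thresholds only increase, so step $i$ adds at most $(x_i-Y_i(x',z))^+$. Also $S(x,z)\le S(x\vee x',z)$.

For (c), couple the vectors $\xi^t$ so that they increase with $t$. Thresholds increase with $t$ and $z$, while $\varphi_i$ is nonincreasing with values in $[0,\mu_i]$. The function $F$ is multilinear in the inclusion probabilities $tq_i$. By (4), its partial derivative in the $i$th probability is $d_i$. The chain rule gives $\partial_tF$, and the rest follows from $F(0,z)=0$.

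For (d), equation (1) shows that the increase in $S(x,z)$ is $(\min\{z_e,Y_e(x,z)\}-v)^+$. It is finite because $B$ spans $e$, and it is nondecreasing in $z$. Average over $x=\xi^a$ and divide by $a$. ∎

## B Proofs for the Approximation Guarantee

The sets $B,J,U$ depend only on the ordinary prices. Conditioning on them therefore leaves the critical prices independent, with their original laws.

**Proof of Lemma 5.** Put $\eta=4/3-1.329>1/231$. By Lemma 2, every random basis $A$ satisfies
$$C_{\rm hedge}\le\mathbb Ef\big((\alpha_iW_i)_i\big)\le\mathbb E\sum_{i\in A}\alpha_iW_i.$$

Take $A=A^*$. Lemma 1 gives $C_{\rm hedge}\le\frac43\mathrm{OPT}-\eta\sum_{e\in N}\operatorname{spend}_e$, where the payments are those of $\pi^*$. Thus $\Lambda\ge\eta\,\mathbb Ec(T^*\cap N)\ge0$.

Next take $A$ to be the greedy basis for $W$. Lemmas 1 and 3 give $\Lambda\ge\eta\,\mathbb EW(J)$.

It remains to bound $\Gamma$. Start from $C_{\rm hedge}=\mathbb Ef(Z)$ and replace each ordinary $Z_e$ by $\frac43W_e$. Condition on the ordinary prices, and do the same for each $e\in R\setminus B$. By Lemma 2, these steps do not decrease the expectation. Restricting to bases that contain $J$ now gives
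$$C_{\rm hedge}\le\mathbb E\big[\tfrac43W(J)+Z(B)-S(Z_B,y)\big]\le\mathbb E\big[\tfrac43(W(J)+M)-F(s,y)\big].\tag{5}$$
The second step uses $\mathbb EZ_i\le\frac43\mu_i$ and the fact that $Z_B$ dominates a copy of $\xi^s$.

In the other direction, Lemma 3 gives $f(W)=W(J)+f_J(W)$. Hence, by Lemma 1,
$$\tfrac43\mathrm{OPT}\ge\mathbb E\big[\tfrac43(W(J)+M)-S(\tfrac43W_B,y)\big].\tag{6}$$
For $v\ge\sigma_i$, we have
$$\mathbb E(W_i-v)^+=(\varphi_i(v)-c_i)^+\le\mathbb E\big((1-\theta_i)X_i-v\big)^+,$$
because $(X_i-v)^+\le((1-\theta_i)X_i-v)^++\theta_iX_i$.

Condition on all prices outside $B$. By Lemma 3, the threshold of $i$ is always at least $\frac43\sigma_i$. So (4) lets us replace $\frac43W_i$ by $p_iX_i$, one coordinate at a time, without decreasing the expected savings. Therefore
$$\mathbb ES(\tfrac43W_B,y)\le\mathbb ES\big((sq_iX_i)_i,y\big)\le s\,\mathbb ES\big((q_iX_i)_i,y\big)\le sF(1,y).$$
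The second step uses convexity and $S(0,y)=0$. The third is Jensen's inequality over the inclusion coins of $\xi^1$.

Substituting into (6) and subtracting (5) yields $\Lambda\ge\Gamma$. ∎

**Proof of Lemma 6.** Let $T_1$ be the set opened in the probing phase. Opening $e$ increases $f_{\rm prob}$ by $\Delta(e\mid T)$ in conditional expectation, and the total increase is at most $M$. The rule in line 4 therefore gives
$$72\,\mathbb Ec(T_1)\le\mathbb E[M+\mathrm{err}].\tag{7}$$

Charge every $e\in T_0\cup T_1$ the amount $c_e+(X_e-b_e)^+$. The expected total charge is $2\,\mathbb Ec(T_0\cup T_1)$. Since $X_e\le W_e+(X_e-b_e)^+$, we may then bound the price of $J$ by $W(J)$. As $f_J$ is monotone and 1-Lipschitz, we may also use $y_e$ as the price of each opened spare box.

Condition on $\mathcal H$ and $B^+$. By Lemma 2, we may replace each hedged spare box by $y_e$ as well. The committed keys on $B$ have expected sum $M+\sum_{i\in B^+}q_ic_i$, and they dominate a copy of $\xi^1\mathbf 1_{B^+}$. So the remaining expected cost is at most
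$$M+\sum_{i\in B^+}q_ic_i-\mathbb ES(\xi^1\mathbf 1_{B^+},y).$$

Differentiate as in Lemma 4(c). Setting coordinates to zero only lowers thresholds, so
$$\mathbb ES(\xi^1\mathbf 1_{B^+},y)=\int_0^1\sum_{i\in B^+}q_i\,\mathbb E\varphi_i\big(Y_i(\xi^t\mathbf 1_{B^+},y)\big)\,dt\ge\sum_{i\in B^+}q_i\bar v_i.$$
The choice of $B^+$ gives $\sum_{i\in B^+}q_i(\bar v_i-c_i)\ge G-\mathrm{err}$. Altogether,
$$C_{\rm probe}\le\mathbb E\big[2c(T_0)+2c(T_1)+W(J)+M-G+\mathrm{err}\big].$$
Apply Lemma 3 and (7). The resulting coefficient of $\mathbb EM$ is at most $\frac{37}{36}(1+\frac1{5000})<1.028$. ∎

**Proof of Lemma 7.** Let $O$ consist of the boxes of $B$ that $\pi^*$ opens or does not select. Thus $B\setminus O$ consists of the boxes of $B$ that it selects closed. The event $i\in O$ is determined by $X_{-i}$. Define
$$G^*=\mathbb E\big[S(X\mathbf 1_O,y)-c(O)\mid\mathcal H\big].$$

*Step 1: expressing the optimum through savings.* Put $x_i=\kappa_i$ for $i\in O$ and $x_i=\mu_i$ for $i\in B\setminus O$. Lemma 1 gives
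$$\tfrac43\mathrm{OPT}\ge\mathbb E\big[\tfrac43x(A^*\cap B)+y(A^*\cap U)\big].$$
We have $\mathbb Ex(B)=\mathbb E[M+c(O)]$ and $B\setminus A^*\subseteq O$. Since $A^*\setminus J$ spans $\mathcal M/J$,
$$\tfrac43\kappa(B\setminus A^*)-y(A^*\cap U)\le S(\tfrac43\kappa\mathbf 1_O,y)=S(\tfrac43X\mathbf 1_O,y)\le S(X\mathbf 1_O,y)+\tfrac13X(O).$$
The equality uses (4) and the threshold bound of Lemma 3. The last step uses Lemma 4(a).

Now $\mathbb EX(O)=\mathbb E\mu(O)$ and $\mu(B\setminus O)+c(O)\ge c(B)$. Combining these facts,
$$\tfrac43\mathrm{OPT}\ge\mathbb E\big[M+\tfrac13c(B)-G^*\big].\tag{8}$$

In Steps 2 and 3, all expectations are conditional on $\mathcal H$, and $T$ is the final set of opened spare boxes. Put $\bar u_i=\mathbb E[u_i(y)\mid\mathcal H]$.

*Step 2: separating the unprobed part.* Apply Lemma 4(b) with $x'=\xi^t$, and average over $t\in[0,a]$. The price $X_i$ is independent of the triple $(\mathbf 1\{i\in O\},\xi^t,y)$, and $F(t,y)\le tM$. Hence
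$$G^*\le\frac{aM}2+\sum_{i\in B}\mathbb E\big[\mathbf 1\{i\in O\}(u_i(y)-c_i)\big].$$

Obtain $y'$ from $y$ by independently resampling the coordinates in $(T^*\cap U)\setminus T$. Given the entire run of $\pi^*$, the coordinates of $y'$ outside $T$ are independent and have their original laws. So $y'$ has the law of $y$ and is independent of $O$.

Let $z=y\wedge y'$ be the coordinatewise minimum. Then $u_i(z)\ge\max\{u_i(y),u_i(y')\}$, which gives
$$\mathbf 1\{i\in O\}(u_i(y)-c_i)\le\mathbf 1\{i\in O\}(u_i(y')-c_i)+u_i(z)-u_i(y').$$
Using $q_i\ge9/11$, we obtain
$$G^*\le0.02M+\sum_{i\in B}(\bar u_i-c_i)^++\tfrac{11}9\,\mathbb E\big[\Phi(z)-\Phi(y')\big].\tag{9}$$

*Step 3: bounding the probed part.* Obtain $y''$ from $y'$ by lowering every critical coordinate to $\frac43\sigma_e$.

Fix the ordinary coordinates of $y'$. For $K\subseteq R\cap U$, let $h(K)$ be the value of $\Phi$ when the critical coordinates equal $\frac43\sigma_e$ on $K$ and $\infty$ elsewhere. By Lemma 4, $h$ is nonnegative, monotone and submodular.

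Order $R\cap U$, and let $h_e$ be the marginal value of $e$ given all its predecessors. Submodularity gives $h(K)\ge h(\emptyset)+\sum_{e\in K}h_e$. Take $K=\{e\in R\cap U:y'_e=\frac43\sigma_e\}$. Each $e\in R\cap U$ belongs to $K$ with probability at least $0.98$, and $\Phi(y')\ge h(K)$. Thus $\mathbb E\Phi(y')\ge0.98\,\mathbb E\Phi(y'')$, and
$$\mathbb E[\Phi(y'')-\Phi(y')]\le0.02M.\tag{10}$$

Next let $Q=(T^*\cap U\cap N)\setminus T$. We have $z\ge y''\wedge y^Q$ and $y''\le y^T$. Starting from $y''$, lower the coordinates in $Q$ one at a time. Lemma 4(d) gives
$$\Phi(z)-\Phi(y'')\le\sum_{e\in Q}\big(f_{\rm prob}(T+e)-f_{\rm prob}(T)\big).$$
Given $\mathcal H$, the summand for $e$ depends only on $X_e$, which is independent of the event $e\in T^*$. The expected sum is therefore $\sum_e\Pr[e\in Q]\,\Delta(e\mid T)$.

Because probing has stopped, each $\Delta(e\mid T)$ is at most $72c_e$ plus its estimation error. Hence
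$$\mathbb E[\Phi(z)-\Phi(y'')]\le72\,\mathbb Ec(T^*\cap N)+\mathrm{err}.\tag{11}$$

*Step 4: comparing the unprobed part with $G$.* Lemma 4(c) gives $\bar v_i\le\bar u_i\le\mu_i$. Therefore
$$\sum_{i\in B}(\bar u_i-c_i)^+\le G+\sum_{i\in B}q_i(\bar u_i-\bar v_i)+\sum_{i\in B}(1-q_i)(1-\theta_i)\mu_i.\tag{12}$$

The function $\psi(t)=F(t,y)-tF(1,y)$ is concave, with $\psi(1)=0$. Since $a<s$,
$$\sum_{i\in B}q_i\big(u_i(y)-v_i(y)\big)=\frac{\psi(a)}a\le\frac{1-a}{a(1-s)}\,\psi(s)=90\,\psi(s).$$
So the middle term of (12) has unconditional expectation at most $90\Gamma$.

The function $\theta/3-(\theta-0.45)(1-\theta)/0.55$ decreases on $[0.45,0.55]$ and exceeds $0.1$ at $\theta=0.55$. So the last term of (12) is at most $c(B)/3-0.1M$.

Combining (9)–(12) and averaging over the history gives
$$\mathbb EG^*\le\mathbb E\Big[G+\tfrac13c(B)-\Big(0.08-\tfrac{11}9\big(0.02+\tfrac1{5000}\big)\Big)M\Big]+88\,\mathbb Ec(T^*\cap N)+90\Gamma.$$
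The coefficient in parentheses exceeds $0.055$. Substituting into (8) proves the lemma. ∎

## C Proofs for the Lower Bound

**Proof of Lemma 8.** Call $t't''$ the *short* link of $t$, and call its other two links *long*. Given $m$ disjoint triples, take both long links of these triples and the short link of every other triple. These $|\mathcal T|+m$ links cover the tree.

Conversely, consider any cover. It uses a link of every triple. If it uses a long link of $t$, it needs a second link of $t$ to cover the other leaf edge. So its size is at least $|\mathcal T|+k$, where $k$ is the number of triples from which it uses a long link.

These $k$ triples contain all $3m$ elements, because the edges at the root are covered. Assign each element to one of these triples that contains it. Exactly $3(k-m)$ element–triple incidences remain unassigned. Deleting every triple with an unassigned incidence leaves at least $m-2(k-m)$ disjoint triples. In the NO case, this forces $k\ge m+\gamma m/2$. ∎

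**Proof of Lemma 9.** Call a link *good* if its price is $1$, and call a tree edge *expensive* if its price is $1/\nu$. Selecting the original tree unseen costs $L$ in expectation. We bound the saving relative to $L$.

*Lower bound on the cost.* Consider any policy. Let $\tilde X_i$ equal $X_i$ if the policy opens $i$, and $\mu_i$ otherwise. Replacing $X$ by $\tilde X$ preserves the expected price of both the selected tree and the original tree.

By the bijective exchange property of bases [4], the dropped tree edges can be matched to the selected links so that each edge $i$ is matched to a link $e$ covering it. Every link has price at least $1$, and a link that is closed or not good has $\tilde X_e\ge1/\nu$. Thus $\tilde X_i-\tilde X_e$ is positive only if $i$ is opened and expensive and $e$ is opened and good. In that case it equals $1/\nu-1$.

Let $E_i$ be the event that some link covering $i$ is good, and let $T$ be the set of opened links. The expected saving is at most
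$$\sum_i\mathbb E\Big[\mathbf 1\{i\text{ opened}\}\Big(\big(\tfrac1\nu-1\big)\mathbf 1\{i\text{ expensive}\}\mathbf 1\{E_i\}-(1-\nu-g)\Big)\Big]-g\,\mathbb E|T|,$$
where $i$ ranges over the tree edges.

Condition on the history just before $i$ is opened. The inner expression has mean
$$g-(1-\nu)\Pr[\neg E_i\mid\text{history}]\le g.$$
If no link covering $i$ has yet been opened, the probability is at least $\varepsilon^{2D}$, so this mean is at most zero.

The saving is therefore at most $g\,\mathbb E[\operatorname{cov}(T)-|T|]$, where $\operatorname{cov}(T)$ counts the edges covered by $T$. Adding one link for each uncovered edge shows that $|T|+L-\operatorname{cov}(T)\ge\tau$. So the saving is at most $g(L-\tau)$.

*Upper bound on the cost.* Open a minimum cover, and assign each tree edge to one of its covering links in this cover. Open every tree edge whose assigned link is good. Replace an opened expensive edge by its assigned link if no other edge on that link's path was found to be expensive.

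The path of each added link contains exactly one removed edge. The endpoints of every removed edge thus stay connected, and the result is a spanning tree.

Given that its assigned link is good, a tree edge contributes an expected net saving of at least
$$(1-\nu)(1-2\nu)-(1-\nu-g)=g(1-2\varepsilon).$$
The total expected saving is therefore at least
$$(1-\varepsilon)(1-2\varepsilon)gL-g\tau\ge g(L-\tau)-3\varepsilon gL.\qquad∎$$
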